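\documentclass[a4paper,reqno]{amsart}

\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,stmaryrd,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathscr{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ir}{\mathscr{I}_r}
\newcommand{\cyl}[1]{\llbracket#1\rrbracket}
\newcommand{\uex}{\overline{E}}
\newcommand{\lphi}{\underline{\varphi}}
\newcommand{\uphi}{\overline{\varphi}}
\newcommand{\ind}{\mathbb{I}}

\title{When Does Widening a Forecast Preserve Prequential Randomness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

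\begin{abstract}
A forecaster who widens his interval forecasts can lose prequential randomness, because the wider forecasts may carry information.
Persiau and de Cooman showed that this can't happen when the wider forecasts are recursive.
We determine how far that condition can be relaxed.
Let \((I_n)\) be a recursive sequence of rational intervals bounded away from \(0\) and \(1\), and let \((J_n)\) be any sequence of rational intervals \(J_n\supseteq I_n\) bounded away from~\(1\).
If the squared widths of the \(I_n\) have a finite sum, then passing from \((I_n)\) to \((J_n)\) preserves game-randomness for all outcome sequences if and only if \((J_n)\) is \(K\)-trivial.
If the sum is infinite, it does so if and only if \((J_n)\) is recursive.
Whenever game-randomness isn't preserved, neither is calibration.
For widenings that use finitely many different margins, a weaker, time-averaged form of calibration is preserved if and only if the margins have sublinear Kolmogorov complexity.
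As by-products, we strengthen Nies's characterisation of the oracles that leave all Martin-L\"of random sequences computably random, and show that only recursive oracles are low for Church stochasticity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Suppose that, before each outcome \(x_n\in\{0,1\}\) is revealed, a forecaster announces an interval \(I_n\subseteq[0,1]\) that bounds his probability for \(x_n=1\).
In the prequential framework \cite{DawidVovk}, he is judged on the record \((I_1,x_1,I_2,x_2,\dots)\) alone.
Building on work for precise forecasts \cite{CSVV,VovkShen}, Persiau and de Cooman \cite{PdC} call such a record \emph{game-random} if no lower semicomputable betting strategy makes a sceptic arbitrarily rich on it.

A wider interval offers the sceptic fewer bets, so one would expect that replacing each \(I_n\) by some \(J_n\supseteq I_n\) does no harm.
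In the standard approach to randomness for interval forecasts this is true \cite[Proposition~10]{CdB}.
In the prequential approach it can fail, because the sceptic gets to read the forecasts.
Persiau and de Cooman prove that game-randomness is preserved when the wider forecasts come from a recursive forecasting system \cite[Proposition~10]{PdC}.\footnote{The numbering of results from Ref.~\cite{PdC} follows its arXiv version of April 2023.}
They also show that this condition can't simply be deleted, by letting each \(J_n\) give away the outcome~\(x_n\) \cite[Example~1]{PdC}.
There's a great deal of room between a recursive widening and one that spells out a random sequence.

Here, we locate the boundary.
Let \((I_n)\) be a recursive sequence of rational intervals that stay away from \(0\) and~\(1\), and let \((J_n)\) be an arbitrary sequence of wider rational intervals that stay away from~\(1\).
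Call \((J_n)\) \emph{safe} if every outcome sequence that's game-random with the forecasts \((I_n)\) is also game-random with the forecasts \((J_n)\).
Writing \(|I_n|\) for the width of \(I_n\), we prove in Theorem~\ref{thm:main} that
\[
(J_n)\text{ is safe}
\quad\Leftrightarrow\quad
\begin{cases}
(J_n)\text{ is \(K\)-trivial}&\text{if }\sum_n|I_n|^2<\infty,\\
(J_n)\text{ is recursive}&\text{if }\sum_n|I_n|^2=\infty.
\end{cases}
\]
The \(K\)-trivial sequences are those whose initial segments have minimal Kolmogorov complexity; they form a countable class that's strictly larger than the recursive one.
So for precise forecasts the result of Persiau and de Cooman can be improved, and we know exactly how much.
For a constant interval of positive width, it can't be extended to a single further sequence \((J_n)\) of this kind.
It makes no difference how much wider the \(J_n\) are.
When \((J_n)\) isn't safe, there's an outcome sequence, game-random with \((I_n)\), on which a recursive rule that reads the \(J_n\) picks out infinitely many outcomes that are all equal to~\(1\).
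These outcomes may be rare.
Theorem~\ref{thm:average} shows, for widenings with finitely many different margins, that the calibration error can be made to grow linearly in time precisely when the complexity of the margins isn't sublinear.

The closest earlier work concerns \emph{lowness}, which asks when an oracle is of no use to the sceptic.
For the fair coin, Nies \cite{Nies} proved that the \(K\)-trivial oracles are those that leave all Martin-L\"of random sequences Martin-L\"of random, and also those that leave them computably random, and that only recursive oracles are low for computable randomness.
Bienvenu and Miller \cite{BM} gave a unified treatment of such results, and Kjos-Hanssen \cite{KH} recently added the corresponding ones for Kolmogorov--Loveland randomness.
The positive half of our dichotomy follows fairly directly from Nies's work and a Kakutani-type estimate \cite{Kakutani,Vovk87}.
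The negative half, which is our main contribution, doesn't: our sceptic learns the oracle one step at a time, and widening has taken the fair bets away from her.
We therefore let her predict individual outcomes without error.
This also yields new lowness results for the fair coin, in Corollary~\ref{cor:lowness}.
As far as we know, lowness for interval forecasts hasn't been determined before.

The paper is laid out as follows.
Section~\ref{sec:games} recalls the betting games, and Section~\ref{sec:effective} the facts about computability and complexity that we use.
In Section~\ref{sec:widening} we define game-randomness and widenings.
Section~\ref{sec:main} proves the dichotomy, in a form that also covers some forecasts that depend on past outcomes.
Section~\ref{sec:further} deals with calibration on average and with lowness.
Four technical lemmas are deferred to Appendix~\ref{sec:appendix}.

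\section{Interval Forecasts and Betting Games}\label{sec:games}
Let \(\X\coloneqq\{0,1\}\), \(\N\coloneqq\{1,2,\dots\}\) and \(\N_0\coloneqq\N\cup\{0\}\).
Elements \(\omega\) of \(\X^\N\) are \emph{paths}, and elements \(w\) of \(\X^*\) are \emph{situations}; the empty situation is~\(\square\).
For any sequence \(a\), we write \(a_n\) for its \(n\)-th entry and \(a_{1:n}\) for its first \(n\) entries, and \(a\sqsubseteq b\) means that \(a\) is an initial segment of~\(b\).
The length of \(w\) is \(|w|\), and \(\cyl{w}\) is the cylinder of all paths that extend~\(w\).

Throughout, an \emph{interval forecast} is a closed subinterval of \([0,1]\) with rational endpoints, possibly a single point.
They make up the set \(\Ir\), and \(|I|\coloneqq\max I-\min I\).
For \(f\colon\X\to\mathbb{R}\), let
\[
E_p(f)\coloneqq pf(1)+(1-p)f(0)
\quad\text{and}\quad
\uex_I(f)\coloneqq\max_{p\in I}E_p(f).
\]
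By announcing \(I\), Forecaster offers Sceptic every pay-off \(f\) with \(\uex_I(f)\leq0\).

\subsection{Forecasting Systems}
A \emph{forecasting system} is a map \(\varphi\colon\X^*\to\Ir\).
Its endpoints \(\lphi\coloneqq\min\varphi\) and \(\uphi\coloneqq\max\varphi\) are themselves precise forecasting systems.
We write \(\varphi\subseteq\psi\) if \(\varphi(w)\subseteq\psi(w)\) for all~\(w\).
The forecasts issued along a path \(\omega\) are \(\varphi[\omega]\coloneqq(\varphi(\square),\varphi(\omega_{1:1}),\dots)\), and \(\varphi[w]\) is the list of the first \(|w|\) forecasts issued along~\(w\).

\begin{definition}
A map \(T\colon\X^*\to\mathbb{R}\) is a \emph{supermartingale} for \(\varphi\) if \(\uex_{\varphi(w)}(T(w\,\cdot))\leq T(w)\) for all~\(w\).
It's a \emph{test} supermartingale if moreover \(T\geq0\) and \(T(\square)=1\).
\end{definition}
\noindent A non-negative supermartingale with \(T(\square)\leq1\) becomes a test supermartingale when we raise its initial value to~\(1\), and we'll do so without comment.

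\subsection{Prequential Paths}
A \emph{prequential path} is a sequence \(\upsilon=(\iota_1,\omega_1,\iota_2,\omega_2,\dots)\) in \((\Ir\times\X)^\N\), which we also write as \((\iota,\omega)\).
Its initial segments \(\upsilon_{1:n}\in(\Ir\times\X)^n\) are \emph{prequential situations}.

\begin{definition}
A \emph{test superfarthingale} is a map \(F\colon(\Ir\times\X)^*\to[0,\infty)\) with \(F(\square)=1\) and \(\uex_I(F(vI\,\cdot))\leq F(v)\) for all prequential situations \(v\) and all \(I\in\Ir\).
\end{definition}
\noindent If \(F\) is a test superfarthingale and \(\varphi\subseteq\psi\), then \(w\mapsto F(\psi[w],w)\) is a test supermartingale for \(\psi\), and hence for~\(\varphi\).

\section{Effective Objects and Their Complexity}\label{sec:effective}
We refer to Ref.~\cite{DH} for background.
Finite objects are identified with their codes, and `r.e.' stands for recursively enumerable.
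A real map \(T\) is \emph{lower semicomputable} if the set of pairs \((d,q)\) with \(q\in\Q\) and \(T(d)>q\) is r.e.
A set of paths is \emph{effectively closed} if its complement is the union of an r.e.\ family of cylinders, and \emph{clopen} if it's a finite union of cylinders.
If a probability measure \(\mu\) is rational and recursive on cylinders and \(C\) is effectively closed, then the set of pairs \((G,q)\) with \(G\) clopen, \(q\in\Q\) and \(\mu(C\cap G)<q\) is r.e.

Fix a universal prefix-free machine.
The complexity \(K(x)\) is the length of a shortest program for \(x\), and \(K^A\) is its version with oracle~\(A\).
The halting programs \(\pi\) satisfy \(\sum_\pi2^{-|\pi|}\leq1\), and \(x\mapsto2^{-K(x)}\) is lower semicomputable.
An infinite sequence \(A\) of finite objects is \emph{\(K\)-trivial} if there's a constant \(c\) such that
\[
K(A_{1:n})\leq K(n)+c\text{ for all }n\in\N.
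\]
Recursive sequences are \(K\)-trivial, and Solovay constructed a non-recursive binary one \cite[Chapter~11]{DH}.
We'll use the following two theorems.
\begin{enumerate}[label=\upshape K\arabic*.,ref=\upshape K\arabic*,leftmargin=*]
\item\label{K:coding} \emph{Kraft--Chaitin} \cite[Section~3.6]{DH}. If \((x_i,r_i)_{i\in W}\) is an r.e.\ family of objects \(x_i\) with positive rational weights \(r_i\) that have a finite sum, then there's some \(c>0\) such that \(2^{-K(x_i)}\geq cr_i\) for all \(i\in W\). The same holds relative to any oracle.
\item\label{K:low} \emph{Hirschfeldt and Nies} \cite[Theorem~6.2]{Nies}. If \(A\) is \(K\)-trivial, then there's some \(c\) such that \(K(x)\leq K^A(x)+c\) for all~\(x\).
\end{enumerate}
Fact~\ref{K:low} is usually stated for binary sequences.
For a general \(K\)-trivial \(A\), apply it to the characteristic sequence of the graph \(\{\langle n,A_n\rangle\colon n\in\N\}\), with a pairing function such that \(\langle n,m\rangle\geq n\).
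That sequence computes \(A\), and it's \(K\)-trivial because its first \(n\) bits can be computed from \(A_{1:n}\).

\section{Game-Randomness and Widening}\label{sec:widening}

\subsection{Randomness and Calibration}
A prequential path \((\iota,\omega)\) is \emph{non-degenerate} if \(\iota_n\neq\{1-\omega_n\}\) for all~\(n\).
Every prequential path we meet will be non-degenerate, since all its forecasts contain a point of \((0,1)\).

\begin{definition}[\cite{CdB,PdC}]
A path is \emph{Martin-L\"of random} for \(\varphi\) if every lower semicomputable test supermartingale for \(\varphi\) is bounded on it.
A prequential path is \emph{game-random} if it's non-degenerate and every lower semicomputable test superfarthingale is bounded on it.
\end{definition}

A \emph{selection function} is a map \(S\colon(\Ir\times\X)^*\times\Ir\to\{0,1\}\).
Given \(\upsilon=(\iota,\omega)\), let \(S_k\coloneqq S(\upsilon_{1:k-1},\iota_k)\) and
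\[
N_n\coloneqq\sum_{k=1}^nS_k,\qquad
\underline{\Delta}_n\coloneqq\sum_{k=1}^nS_k[\omega_k-\min\iota_k],\qquad
\overline{\Delta}_n\coloneqq\sum_{k=1}^nS_k[\omega_k-\max\iota_k].
\]
We call \(\upsilon\) \emph{calibrated} if \(\liminf\underline{\Delta}_n/N_n\geq0\geq\limsup\overline{\Delta}_n/N_n\) for every recursive \(S\) with \(N_n\to\infty\).
We call it \emph{calibrated on average} if \(\liminf\underline{\Delta}_n/n\geq0\geq\limsup\overline{\Delta}_n/n\) for every recursive~\(S\), which is a weaker requirement.

We need four results from Ref.~\cite{PdC}, where they are Theorems~7 and~8, Proposition~10 and Theorem~11.
\begin{enumerate}[label=\upshape P\arabic*.,ref=\upshape P\arabic*,leftmargin=*]
\item\label{P:equiv} If \(\varphi\) is recursive, \(\lphi<1\) and \(\uphi>0\), then \(\omega\) is Martin-L\"of random for \(\varphi\) if and only if \((\varphi[\omega],\omega)\) is game-random.
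\item\label{P:universal} There's a lower semicomputable test superfarthingale \(U\) such that a non-degenerate prequential path is game-random if and only if \(U\) is bounded on it.
\item\label{P:monotone} If \((\iota,\omega)\) is game-random, \(\psi\) is recursive and \(\iota_{n+1}\subseteq\psi(\omega_{1:n})\) for all \(n\in\N_0\), then \((\psi[\omega],\omega)\) is game-random.
\item\label{P:calibrated} Game-random prequential paths are calibrated.
\end{enumerate}

\subsection{Baselines and Schedules}
We start from recursive forecasts, and widen them by margins that are fixed in advance but needn't be computable.

\begin{definition}
A \emph{baseline} is a recursive forecasting system \(\varphi\) for which there's a rational \(\delta>0\) such that \(\varphi(w)\subseteq[\delta,1-\delta]\) for all~\(w\).
It's \emph{narrow} if \(\sum_n|\varphi(\omega_{1:n})|^2<\infty\) for every path \(\omega\), and \emph{broad} if this sum is infinite for every path.
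\end{definition}
\noindent For a baseline, the two notions in \ref{P:equiv} agree, and we simply say that \(\omega\) is \emph{random for}~\(\varphi\).
A baseline that depends only on time is always either narrow or broad.

\begin{definition}
Let \(\Theta\) be the set of pairs of non-negative rationals.
A \emph{schedule} for a baseline \(\varphi\) is a sequence \(\theta\) of margins \(\theta_n=(\alpha_n,\beta_n)\in\Theta\) for which there's some \(\eta>0\) such that
\[
\varphi^\theta(w)\coloneqq\big[\lphi(w)-\alpha_{|w|+1},\,\uphi(w)+\beta_{|w|+1}\big]\subseteq[0,1-\eta]\text{ for all }w\in\X^*.
\]
It's \emph{safe} if \((\varphi^\theta[\omega],\omega)\) is game-random for every \(\omega\) that's random for~\(\varphi\).
\end{definition}
\noindent For a baseline \((I_n)\) that depends only on time, schedules correspond to the sequences \((J_n)\) in the Introduction.
The lists \(\theta_{1:n}\) and \((J_1,\dots,J_n)\) can be computed from each other, so \(\theta\) is recursive, or \(K\)-trivial, if and only if \((J_n)\) is.

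Our counterexamples all take the same form.
An \emph{informed rule} is a recursive map \(R\) that assigns \(0\) or \(1\) to every pair \((\sigma,w)\in\Theta^*\times\X^*\) with \(|\sigma|=|w|\).
Given \(\theta\) and \(\omega\), it \emph{selects} the outcome \(\omega_{n+1}\) if \(R(\theta_{1:n},\omega_{1:n})=1\).
Because \(\varphi\) is recursive, \(\theta_{1:n}\) can be computed from \((\varphi^\theta[\omega_{1:n}],\omega_{1:n})\).
There's therefore a recursive selection function that selects the same outcomes on \((\varphi^\theta[\omega],\omega)\) as \(R\) does.
We say that \(R\) \emph{exposes} \(\theta\) on \(\omega\) if it selects infinitely many outcomes and all of them equal~\(1\).
In that case \(\overline{\Delta}_n\geq\eta N_n\), so \((\varphi^\theta[\omega],\omega)\) isn't calibrated.

Finally, we attach three objects to a baseline~\(\varphi\).
The first is the lower semicomputable test supermartingale \(U_\varphi(w)\coloneqq U(\varphi[w],w)\); by \ref{P:universal}, every path on which it's bounded is random for~\(\varphi\).
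The second is the probability measure \(\mu\) on paths that gives the next outcome \(1\) the conditional probability \(\lphi(w)\) in each situation~\(w\); we write \(\mu(\cdot\,|\,w)\) for \(\mu(\cdot\,|\,\cyl{w})\).
The third is the set
\begin{equation}\label{eq:P}
P\coloneqq\{\omega\in\X^\N\colon U_\varphi(\omega_{1:n})\leq2\text{ for all }n\}.
\end{equation}
It's effectively closed, its elements are random for \(\varphi\), and \(\mu(P)\geq\frac12\) by Ville's inequality.

\section{Which Widenings Are Safe?}\label{sec:main}

\subsection{Safe Schedules Are \(K\)-Trivial}
Our first result holds for all baselines.
The idea of attaching an independent event of probability about \(2^{-K(n)}\) to each candidate for \(\theta_{1:n}\) comes from the theory of lowness \cite{Nies,KMS,BM}.
What's new is that each event is followed by a prediction, and that we find a random path on which no prediction fails.

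\begin{proposition}\label{prop:necessary}
For every baseline \(\varphi\) there's an informed rule that exposes every schedule that isn't \(K\)-trivial on some path that's random for~\(\varphi\).
\end{proposition}

\begin{proof}
Let \((\pi_i,\sigma_i)_{i\in\N}\) be a recursive enumeration, without repetitions, of all pairs in which \(\sigma_i\in\Theta^*\) and \(\pi_i\) is a program that outputs the number \(|\sigma_i|\).
Let \(r_i\coloneqq2^{-|\pi_i|-2}\), and let \(\ell_i\) be the least integer with \((1-\delta)^{\ell_i}\leq r_i\).
Choose a recursive sequence of times \(t_i\) such that \(t_i\geq|\sigma_i|\) and \(t_{i+1}>t_i+\ell_i\).

For \(w\in\X^{t_i}\), let \(m_i(w)\) be the least \(m\) such that \(\mu(\cyl{w0^m}\,|\,w)\leq r_i\).
Then \(1\leq m_i(w)\leq\ell_i\), and by minimality this conditional probability exceeds \(\delta r_i\).
The disjoint clopen sets
\[
G_i\coloneqq\bigcup_{w\in\X^{t_i}}\cyl{w0^{m_i(w)}1}
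\quad\text{and}\quad
B_i\coloneqq\bigcup_{w\in\X^{t_i}}\cyl{w0^{m_i(w)}0}
\]
depend only on the first \(t_{i+1}\) outcomes, and
\begin{equation}\label{eq:conditional}
\delta^2r_i\leq\mu(G_i\,|\,w)\leq r_i
\quad\text{and}\quad
\mu(B_i\,|\,w)\leq r_i
\quad\text{for all }w\in\X^{t_i}.
\end{equation}
By conditioning at the later of the times \(t_i\) and \(t_j\), we find that
\begin{equation}\label{eq:product}
\mu(G_i\cap B_j)\leq r_ir_j\text{ whenever }i\neq j.
\end{equation}

Given a schedule \(\theta\), call \(i\) \emph{relevant} if \(\sigma_i\sqsubseteq\theta\).
Our rule selects the next outcome exactly in the situations \(w0^{m_i(w)}\) with \(w\in\X^{t_i}\) and \(i\) relevant.
Since \(t_i\geq|\sigma_i|\), this is an informed rule.
It exposes \(\theta\) on any path that lies in \(G_i\) for infinitely many relevant \(i\), and in \(B_i\) for no relevant~\(i\).
Each program occurs in at most one relevant pair, so \(\sum_{i\text{ relevant}}r_i\leq\frac14\).
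The closed set
\[
Q\coloneqq P\setminus\bigcup_{i\text{ relevant}}B_i
\]
therefore has \(\mu(Q)\geq\frac14\).

Assume that \(\theta\) isn't \(K\)-trivial.
By Lemma~\ref{lem:path} in Appendix~\ref{sec:appendix}, it's enough to show that whenever \(\mu(Q\cap\cyl{u})>0\), there are infinitely many relevant \(i\) with \(\mu(Q\cap\cyl{u}\cap G_i)>0\).
Suppose that this fails for some \(u\), and fix a rational \(\gamma\) with \(0<\gamma\leq\mu(Q\cap\cyl{u})\).
Choose \(N\) so large that \(\mu(Q\cap\cyl{u}\cap G_i)=0\) for all relevant \(i\geq N\), and that the sum of \(r_j\) over all relevant \(j\geq N\) is at most \(\delta^2\gamma/4\).
Let \(C\) be obtained from \(P\cap\cyl{u}\) by removing the finitely many \(B_j\) with \(j<N\) relevant.
Then \(C\) is effectively closed and \(\mu(C)\geq\gamma\).

For relevant \(i\geq N\), the set \(C\cap G_i\) is covered, up to a null set, by the sets \(G_i\cap B_j\) with \(j\geq N\) relevant and \(j\neq i\).
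By \eqref{eq:product}, \(\mu(C\cap G_i)\leq\delta^2\gamma r_i/4\).
So all relevant \(i\geq N\) belong to the r.e.\ set
\[
W\coloneqq\{i\in\N\colon\mu(C\cap G_i)<\delta^2\gamma r_i/2\}.
\]

We now show that \(W\) has finite total weight.
Let \(D_i(\omega)\coloneqq\ind_{G_i}(\omega)-\mu(G_i\,|\,\omega_{1:t_i})\), with \(\ind\) denoting an indicator.
Each \(D_i\) depends only on the first \(t_{i+1}\) outcomes and has conditional mean zero given the first \(t_i\), so the \(D_i\) are orthogonal in \(L^2(\mu)\).
By \eqref{eq:conditional}, \(0<\|D_i\|^2\leq r_i\), and for \(i\in W\),
\[
\langle\ind_C,D_i\rangle\leq\mu(C\cap G_i)-\delta^2r_i\mu(C)<-\delta^2\gamma r_i/2.
\]
Bessel's inequality then gives
\[
1\geq\sum_{i\in W}\frac{\langle\ind_C,D_i\rangle^2}{\|D_i\|^2}\geq\frac{\delta^4\gamma^2}{4}\sum_{i\in W}r_i.
\]
By \ref{K:coding}, there's some \(c\) such that \(K(\sigma_i)\leq|\pi_i|+c\) for all \(i\in W\).
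For all but finitely many \(n\), the pair that consists of a shortest program for \(n\) and \(\theta_{1:n}\) has an index \(i\geq N\).
This index is relevant, so \(K(\theta_{1:n})\leq K(n)+c\).
Hence \(\theta\) is \(K\)-trivial, a contradiction.
\end{proof}

\subsection{Narrow Baselines}
For narrow baselines the converse holds, even for widenings that depend on the outcomes.
The square root in the proof is the usual device from effective versions of Kakutani's theorem \cite{Vovk87}.

\begin{proposition}\label{prop:narrow}
Let \(\varphi\) be a narrow baseline, and let \(\psi\supseteq\varphi\) be a forecasting system that's recursive in a \(K\)-trivial oracle~\(A\).
If \(\omega\) is random for \(\varphi\), then \((\psi[\omega],\omega)\) is game-random.
\end{proposition}

\begin{proof}
Suppose that some lower semicomputable test superfarthingale \(F\) is unbounded on \((\psi[\omega],\omega)\).
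Then \(w\mapsto F(\psi[w],w)\) is a test supermartingale for \(\lphi\) that's lower semicomputable relative to \(A\) and unbounded on~\(\omega\).
Lemma~\ref{lem:low} in Appendix~\ref{sec:appendix} provides a lower semicomputable test supermartingale \(T\) for \(\lphi\) that's unbounded on~\(\omega\).

Fix a situation \(w\), let \(q\coloneqq\lphi(w)\) and take any \(p\in\varphi(w)\).
By the Cauchy--Schwarz inequality,
\[
E_p\big(\sqrt{T(w\,\cdot)}\big)^2
\leq\Big(\frac{p^2}{q}+\frac{(1-p)^2}{1-q}\Big)E_q(T(w\,\cdot))
\leq\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)T(w),
\]
and the last factor in brackets is at most \(1+|\varphi(w)|^2/\delta^2\).
It follows that
\[
T'(w)\coloneqq\sqrt{T(w)}\prod_{k=0}^{|w|-1}\big(1+|\varphi(w_{1:k})|^2/\delta^2\big)^{-1}
\]
is a lower semicomputable test supermartingale for~\(\varphi\).
Since \(\varphi\) is narrow, the product stays away from zero along~\(\omega\).
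So \(T'\) is unbounded on \(\omega\), and \(\omega\) isn't random for~\(\varphi\).
\end{proof}

\subsection{Broad Baselines}
A broad baseline lets the outcomes send signals without ceasing to be random: they can follow the lower or the upper forecasts for long enough to make the difference visible.
Small biases were used in a similar way to construct stochastic sequences \cite{Shen,LS}.
We let these signals choose which question about \(\theta\) is used to predict the next outcome, somewhat as in the Posner--Robinson theorem \cite{PR}.
A sceptic without access to \(\theta\) who could anticipate all the answers would be able to compute it.

\begin{proposition}\label{prop:broad}
For every broad baseline \(\varphi\) there's an informed rule that exposes every non-recursive schedule on some path that's random for~\(\varphi\).
\end{proposition}

\begin{proof}
We first cut time into slots.
Let \(t_0\coloneqq0\).
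Given \(t_{k-1}\), apply Lemma~\ref{lem:signal} in Appendix~\ref{sec:appendix} with \(s=t_{k-1}\) and \(\epsilon=2^{-k-1}\).
It returns a time, which we call \(t_k-1\), and a map \(d_k\colon\X^{t_k-1}\to\{0,1\}\).
\emph{Slot} \(k\) consists of the times \(t_{k-1}+1,\dots,t_k\), and it's \emph{armed} on a path or sufficiently long situation \(w\) if \(d_k(w_{1:t_k-1})=1\).

Let \((\sigma_k)_{k\in\N}\) be a recursive enumeration of \(\Theta^*\), without repetitions, such that \(|\sigma_k|\leq k\).
Given a schedule \(\theta\), call \(k\) \emph{relevant} if \(\sigma_k\sqsubseteq\theta\).
Our rule selects the last outcome of slot \(k\) if that slot is armed and \(k\) is relevant, and selects nothing else.
Since \(t_k-1\geq k\), this is an informed rule.

Next, we modify \(U_\varphi\).
Let \(T(w)\coloneqq4\) if \(U_\varphi(u)>4\) for some \(u\sqsubseteq w\), and \(T(w)\coloneqq U_\varphi(w)\) otherwise.
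This is a lower semicomputable test supermartingale for~\(\varphi\).
Let \(V(\square)\coloneqq1\) and
\[
V(w)\coloneqq T(w)\prod_{j=1}^k(1-2^{-j-1})\quad\text{if }t_{k-1}<|w|\leq t_k.
\]
Then \(V\) is a lower semicomputable test supermartingale for \(\varphi\) too, and it has two further properties.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item\label{V:bounded} If \(V(w)<2\), then \(U_\varphi(u)\leq4\) for all \(u\sqsubseteq w\). This holds because \(V\geq T/2\).
\item\label{V:signal} For all \(v\in\X^{t_{k-1}}\) and \(b\in\{0,1\}\), there's some \(w\sqsupseteq v\) of length \(t_k-1\) with \(d_k(w)=b\) and \(V(w)\leq V(v)\). This is Lemma~\ref{lem:signal} applied to~\(T\).
\end{enumerate}

Now assume that \(\theta\) isn't recursive.
Call a situation \emph{clean} if its length is one of the \(t_k\) and all outcomes that the rule selects in it equal~\(1\).
We claim that for every clean \(v\) and every \(\epsilon>0\), there's a clean \(v^+\sqsupseteq v\) in which more outcomes are selected than in \(v\), and for which \(V(v^+)<V(v)+\epsilon\).

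To prove this, let \(a\) be the infimum of \(V\) over all clean situations that extend or equal \(v\), so \(0\leq a\leq V(v)\).
Choose such a situation \(u\), of length \(t_k\) say, with \(V(u)<a+\delta\epsilon/2\), and choose a rational \(q\) with \(a+\epsilon/2\leq q<a+\epsilon\).
For \(\ell>k\), let \(H_\ell\) be the set of all \(w\sqsupseteq u\) of length \(t_\ell-1\) on which slot \(\ell\) is armed and the slots \(k+1,\dots,\ell-1\) are not.
This finite set can be computed from \(\ell\), so
\[
W\coloneqq\{\ell>k\colon V(w1)>q\text{ for all }w\in H_\ell\}
\]
is r.e.

Every element of \(W\) is relevant.
Indeed, take any \(\ell>k\) that isn't.
Apply \ref{V:signal} to the slots \(k+1,\dots,\ell\) in turn, and end each slot before the \(\ell\)-th with an outcome that doesn't increase~\(V\).
This produces some \(w\in H_\ell\) with \(V(w)\leq V(u)\).
No outcomes after \(u\) are selected in \(w0\), so \(w0\) is clean and \(V(w0)\geq a\).
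With \(p\coloneqq\lphi(w)\geq\delta\), the supermartingale property yields
\[
p\big[V(w1)-a\big]\leq E_p(V(w\,\cdot))-a\leq V(u)-a<\delta\epsilon/2.
\]
Hence \(V(w1)<a+\epsilon/2\leq q\), and \(\ell\notin W\).

If \(W\) were infinite, enumerating it would produce arbitrarily long initial segments of \(\theta\), and \(\theta\) would be recursive.
So \(W\) is finite, and there's a relevant \(\ell>k\) outside~\(W\).
This means that \(V(w1)\leq q<V(v)+\epsilon\) for some \(w\in H_\ell\).
The only outcome after \(u\) that's selected in \(w1\) is the last one, so \(v^+\coloneqq w1\) proves the claim.

Starting from \(\square\), apply the claim repeatedly with \(\epsilon=\frac12,\frac14,\dots\).
We obtain an increasing sequence of clean situations, with more and more selected outcomes, in all of which \(V<2\).
The rule exposes \(\theta\) on the path they determine, and by \ref{V:bounded} this path is random for~\(\varphi\).
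\end{proof}

\subsection{The Dichotomy}
Together, the three propositions give our main result.

\begin{theorem}\label{thm:main}
Let \(\varphi\) be a baseline that's either narrow or broad, and let \(\theta\) be a schedule for~\(\varphi\).
The following statements are equivalent:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item\label{main:safe} \(\theta\) is safe;
\item\label{main:calibrated} \((\varphi^\theta[\omega],\omega)\) is calibrated for every \(\omega\) that's random for \(\varphi\);
\item\label{main:class} \(\varphi\) is narrow and \(\theta\) is \(K\)-trivial, or \(\varphi\) is broad and \(\theta\) is recursive.
\end{enumerate}
\end{theorem}

\begin{proof}
That \ref{main:safe} implies \ref{main:calibrated} is \ref{P:calibrated}.
That \ref{main:calibrated} implies \ref{main:class} follows from Propositions~\ref{prop:necessary} and~\ref{prop:broad}.
That \ref{main:class} implies \ref{main:safe} follows from Proposition~\ref{prop:narrow} and \ref{P:monotone}.
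\end{proof}

\begin{example}\label{ex:two}
Take any binary sequence \(A\), and let \(J_n\coloneqq[\frac14,\frac34]\) if \(A_n=0\) and \(J_n\coloneqq[\frac14,\frac45]\) if \(A_n=1\).
As a widening of the fair coin, \((J_n)\) is safe if and only if \(A\) is \(K\)-trivial.
As a widening of \([0.499,0.501]\), it's safe if and only if \(A\) is recursive.
For the baseline with centre \(\frac12\) and half-width \(1/(4\lceil n^a\rceil)\) at time \(n\), with \(a>0\) rational, the first answer applies when \(a>\frac12\) and the second when \(a\leq\frac12\).
\end{example}

Neither of the restrictions we've placed on widenings can simply be dropped.
The forecasts \(J_n=[2^{-n-1}A_n,1]\), which don't stay away from \(1\), let Sceptic's capital grow by a factor of at most \((1-2^{-n-1})^{-1}\) at time \(n\), whatever \(A\) is.
And a widening that may depend on the outcomes can hide any sequence in the situations \(0^n\).
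A random path visits only finitely many of these, so \ref{P:monotone} still applies.

For such general widenings, we do get an exact answer in terms of oracles.
If \(\varphi\) is narrow, then all \(A\)-recursive systems \(\psi\supseteq\varphi\) preserve game-randomness if and only if the binary sequence \(A\) is \(K\)-trivial.
If \(\varphi\) is broad, they all do if and only if \(A\) is recursive.
Sufficiency follows from Proposition~\ref{prop:narrow} and \ref{P:monotone}, and necessity from Theorem~\ref{thm:main} applied to the schedule
\begin{equation}\label{eq:oracle}
\theta_n\coloneqq(0,A_n\delta/2).
\end{equation}

\section{Calibration on Average and Lowness}\label{sec:further}

\subsection{Calibration on Average}
How much can an unsafe schedule cost?
Sceptic can't gain more from it than the information it contains.

\begin{proposition}\label{prop:bound}
Let \(\theta\) be a schedule for a baseline \(\varphi\), let \(\omega\) be random for \(\varphi\), and let \(F\) be a lower semicomputable test superfarthingale.
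Then there's some \(c\) such that \(F(\varphi^\theta[\omega_{1:n}],\omega_{1:n})\leq c\,2^{K(\theta_{1:n})}\) for all~\(n\).
\end{proposition}

\begin{proof}
For \(\sigma\in\Theta^*\) and \(|w|<|\sigma|\), define \(\varphi^\sigma(w)\) like \(\varphi^\theta(w)\), but intersected with \([0,1]\).
Let \(T_\sigma(w)\coloneqq F(\varphi^\sigma[w],w)\) for \(|w|\leq|\sigma|\), and keep \(T_\sigma\) constant after time \(|\sigma|\).
The \(T_\sigma\) are test supermartingales for \(\varphi\), so \(T_\sigma(w)\leq\delta^{-|w|}\), and they're lower semicomputable uniformly in~\(\sigma\).
Hence \(\sum_\sigma2^{-K(\sigma)}T_\sigma\) is a real-valued lower semicomputable supermartingale for \(\varphi\) with initial value at most~\(1\).
It's bounded on \(\omega\) by some \(c\).
Now keep only the term \(\sigma=\theta_{1:n}\).
\end{proof}

This bound identifies the right threshold for linear calibration error.
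The condition \(K(\theta_{1:n})/n\to0\) below says that \(\theta\) has effective packing dimension zero \cite[Chapter~13]{DH}.

\begin{theorem}\label{thm:average}
Let \(\varphi\) be any baseline, and let \(\theta\) be a schedule for \(\varphi\) that takes finitely many values.
Then \((\varphi^\theta[\omega],\omega)\) is calibrated on average for every \(\omega\) that's random for \(\varphi\) if and only if \(K(\theta_{1:n})/n\to0\).
\end{theorem}

\begin{proof}
For the `if'-part, take a recursive selection function \(S\) and a rational \(\lambda\in(0,\frac12]\).
The products
\begin{equation}\label{eq:bet}
F(\upsilon_{1:n})\coloneqq\prod_{k=1}^n\big(1+\lambda S_k[\omega_k-\max\iota_k]\big)
\end{equation}
define a recursive test superfarthingale.
Since \(\ln(1+z)\geq z-z^2\) for \(z\geq-\frac12\),
\begin{equation}\label{eq:log}
\ln F(\upsilon_{1:n})\geq\lambda\overline{\Delta}_n-\lambda^2N_n.
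\end{equation}
On \((\varphi^\theta[\omega],\omega)\), Proposition~\ref{prop:bound} bounds the left-hand side from above by \(o(n)\).
So \(\limsup\overline{\Delta}_n/n\leq\lambda\), and \(\lambda\) is arbitrary.
The argument for \(\underline{\Delta}_n\) uses \(\min\iota_k-\omega_k\) instead of \(\omega_k-\max\iota_k\).

For the `only if'-part, assume that \(\limsup K(\theta_{1:n})/n>0\), and let \(\Sigma\) be the finite set of values of~\(\theta\).
Fix an integer \(L\geq2\) with \(1/(L-1)\leq\eta/2\).
Since \(K(\theta_{1:m})\leq K(\theta_{1:n})+O(\log n)\) for \(m\leq n\), there's a rational \(\kappa>0\) such that
\begin{equation}\label{eq:complex}
K(\theta_{1:n})>2\kappa n\text{ for infinitely many powers \(n\) of }L.
\end{equation}
By decreasing \(\kappa\), we may assume that \(2^\kappa(1-\delta)<1\).
Let \(\rho\), \(n_0\), \(b_n\), \(Y\) and \(G_\sigma\) be as in Lemma~\ref{lem:cover} in Appendix~\ref{sec:appendix}.
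For every power \(n\geq n_0\) of \(L\), our informed rule selects the outcomes at the times in \(Y(\theta_{1:n},\omega_{1:n})\subseteq\{n+1,\dots,2n\}\).
It selects nothing else, and nothing at all if it sees a margin outside~\(\Sigma\).

Consider any \(u\) for which \(C\coloneqq P\cap\cyl{u}\) has positive measure.
The sets
\[
W_n\coloneqq\{\sigma\in\Sigma^n\colon\mu(C\cap G_\sigma)<1/(nb_n)\},\quad n\geq n_0,
\]
are uniformly r.e.
If \(W_n\) has at least \(b_n\) elements, then applying Lemma~\ref{lem:cover} to \(b_n\) of them shows that \(\mu(C)\leq2/n\).
For large \(n\), the set \(W_n\) therefore has fewer than \(b_n=\lceil2^{\kappa n}\rceil\) elements.
Each of them is determined by \(n\) and its place in the enumeration, so it has complexity at most \(\kappa n+O(\log n)\).
By \eqref{eq:complex}, there are infinitely many powers \(n\) of \(L\) with \(\theta_{1:n}\notin W_n\), and for those \(\mu(C\cap G_{\theta_{1:n}})>0\).

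Lemma~\ref{lem:path} now provides a path \(\omega\in P\) that lies in \(G_{\theta_{1:n}}\) for infinitely many powers \(n\) of~\(L\).
For such \(n\), the \(\lfloor\rho n\rfloor\) outcomes selected between the times \(n+1\) and \(2n\) all equal \(1\), and each contributes at least \(\eta\) to \(\overline{\Delta}_{2n}\).
At most \(\rho n/(L-1)\leq\rho\eta n/2\) outcomes were selected earlier, and each contributes at least \(-1\).
Hence \(\overline{\Delta}_{2n}\geq\rho\eta n/2-\eta\), and \(\limsup\overline{\Delta}_n/n\geq\rho\eta/4>0\).
\end{proof}

\subsection{Lowness}
A \emph{selection rule} is a partial map from \(\X^*\) to \(\{0,1\}\), which selects \(\omega_{n+1}\) when it takes the value \(1\) in \(\omega_{1:n}\).
A path \(\omega\) is \emph{Mises--Wald--Church stochastic} if the relative frequency of ones among the selected outcomes tends to \(\frac12\), for every partial recursive rule that's defined along \(\omega\) and selects infinitely many outcomes.
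It's \emph{Church stochastic} if this holds for all total recursive rules.
Both notions, and Martin-L\"of randomness, are relativised by giving the rules or supermartingales access to an oracle.
An oracle is \emph{low} for a notion if relativising to it changes nothing.

\begin{corollary}\label{cor:lowness}
Let \(A\) be a binary sequence.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item\label{low:interval} For rationals \(0<p<q<1\), \(A\) is low for Martin-L\"of randomness for the constant forecast \([p,q]\) if and only if \(A\) is recursive.
\item\label{low:church} Every path that's Martin-L\"of random for the fair coin is Church stochastic relative to \(A\) if and only if \(A\) is \(K\)-trivial.
\item\label{low:mwc} Every Mises--Wald--Church stochastic path is Church stochastic relative to \(A\) if and only if \(A\) is recursive. In particular, only recursive oracles are low for either kind of stochasticity.
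\end{enumerate}
\end{corollary}

\begin{proof}
The `if'-parts of \ref{low:interval} and \ref{low:mwc} are trivial.
That of \ref{low:church} follows from Lemma~\ref{lem:low}, since Martin-L\"of randomness implies Church stochasticity relative to any oracle.

For the `only if'-parts, we use the schedule \eqref{eq:oracle}.
An informed rule that exposes it on \(\omega\) gives a total \(A\)-recursive selection rule that selects infinitely many outcomes of \(\omega\), all equal to~\(1\).
For \ref{low:interval}, apply Proposition~\ref{prop:broad} to the baseline \([p,q]\).
Staking everything on the selected outcomes gives an \(A\)-recursive test supermartingale that's multiplied by \(1/q\) at each of them.
For \ref{low:church}, apply Proposition~\ref{prop:necessary} to the baseline~\(\frac12\).

For \ref{low:mwc}, apply Proposition~\ref{prop:broad} to the broad baseline \(I_n\coloneqq[\frac12-e_n,\frac12+e_n]\), with \(e_n\coloneqq1/(4\lceil\sqrt{n}\rceil)\).
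It remains to check that any \(\omega\) that's random for this baseline is Mises--Wald--Church stochastic.
Given a partial recursive selection rule, form the product \eqref{eq:bet} with \(\iota_k=I_k\) and with \(S_k\) the decision of that rule, and replace it by \(0\) if one of these decisions is undefined.
This is a lower semicomputable test supermartingale for the baseline, so it's bounded on~\(\omega\).
If the rule is defined along \(\omega\) and \(N_n\to\infty\), then \eqref{eq:log} gives \(\limsup\overline{\Delta}_n/N_n\leq\lambda\) for every rational \(\lambda\in(0,\frac12]\).
By symmetry, \(\liminf\underline{\Delta}_n/N_n\geq0\).
Since \(e_n\to0\), the selected frequency tends to~\(\frac12\).
\end{proof}

Statement~\ref{low:church} strengthens the theorem of Nies \cite[Theorem~5.2]{Nies} in which its conclusion is computable randomness relative to \(A\), since computable randomness implies Church stochasticity and the converse fails.
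Statement~\ref{low:interval} contrasts with the case \(p=q=\frac12\), where the low oracles are the \(K\)-trivial ones.

\section{Conclusions and Future Work}
For recursive forecasts that stay away from \(0\) and \(1\), we've asked which widenings, fixed in advance and staying away from \(1\), preserve game-randomness.
The answer is the \(K\)-trivial ones if the baseline is narrow, and only the recursive ones if it's broad.
The same answer holds for calibration, while for schedules with finitely many values, calibration on average survives exactly when the schedule has dimension zero.

A baseline that depends on the outcomes may be neither narrow nor broad.
By \ref{P:monotone} and Proposition~\ref{prop:necessary}, its safe schedules include the recursive ones and are all \(K\)-trivial.
We don't know whether a class strictly between these two can occur.

Persiau and de Cooman suggest that the computability condition in \ref{P:monotone} may disappear in a version of game-randomness for real intervals.
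The widening in Example~\ref{ex:two} uses only two intervals.
Its counterexamples therefore persist in any such version that keeps the random paths of a constant rational forecast, and that implies calibration for selection functions that can tell these two intervals apart.
It would be interesting to identify the strongest calibration property that is compatible with unrestricted widening.

\appendix
\section{Technical Lemmas and Proofs}\label{sec:appendix}
Throughout, \(\varphi\) is a baseline, with \(\delta\) and \(\mu\) as in Section~\ref{sec:widening}.

\begin{lemma}\label{lem:path}
Let \(Q\) be a closed set of paths with \(\mu(Q)>0\), and let \((G_i)\) be a countable family of clopen sets.
Suppose that whenever \(\mu(Q\cap\cyl{u})>0\), there are infinitely many \(i\) with \(\mu(Q\cap\cyl{u}\cap G_i)>0\).
Then some path in \(Q\) lies in \(G_i\) for infinitely many~\(i\).
\end{lemma}

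\begin{proof}
Let \(u_0\coloneqq\square\).
Given \(u_k\) with \(\mu(Q\cap\cyl{u_k})>0\), choose an index \(i\) that hasn't been used before and for which \(\mu(Q\cap\cyl{u_k}\cap G_i)>0\).
The set \(\cyl{u_k}\cap G_i\) is a finite union of cylinders of situations that strictly extend \(u_k\).
One of these cylinders, \(\cyl{u_{k+1}}\), meets \(Q\) in a set of positive measure.
The path that extends all the \(u_k\) lies in each chosen \(G_i\), and in \(Q\) because \(Q\) is closed.
\end{proof}

The next lemma is the well-known step from lowness for \(K\) to lowness for randomness, carried out for the measure~\(\mu\).

\begin{lemma}\label{lem:low}
Let \(A\) be \(K\)-trivial, and let \(T_A\) be a test supermartingale for \(\lphi\) that's lower semicomputable relative to~\(A\).
Then there's a lower semicomputable test supermartingale \(T\) for \(\lphi\) that's unbounded on every path on which \(T_A\) is.
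\end{lemma}

\begin{proof}
For \(k\in\N\), the set of paths on which \(T_A\) ever exceeds \(4^k\) has measure at most \(4^{-k}\), by Ville's inequality.
It can be written as a disjoint union of cylinders \(\cyl{w}\), \(w\in Z_k\), where the \(Z_k\) are uniformly r.e.\ relative to~\(A\).
Since \(\sum_k\sum_{w\in Z_k}2^k\mu(\cyl{w})\leq1\), the relativised form of \ref{K:coding} and \ref{K:low} give some \(c>0\) such that
\[
2^{-K(w)}\geq c\,2^k\mu(\cyl{w})\text{ for all \(k\in\N\) and }w\in Z_k.
\]
Let \(T(u)\coloneqq\sum_{w\sqsupseteq u}2^{-K(w)}/\mu(\cyl{u})\).
This map is lower semicomputable, \(T(\square)\leq1\), and \(\sum_{x\in\X}\mu(\cyl{ux})T(ux)\leq\mu(\cyl{u})T(u)\), so it's a supermartingale for~\(\lphi\).
A path on which \(T_A\) is unbounded has an initial segment \(w\) in every \(Z_k\), and there \(T(w)\geq c\,2^k\).
\end{proof}

\begin{lemma}\label{lem:signal}
Let \(\varphi\) be broad.
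There's an algorithm that, given \(s\in\N_0\) and a rational \(\epsilon\in(0,1)\), returns a time \(t>s\) and a map \(d\colon\X^t\to\{0,1\}\) with the following property.
For every non-negative supermartingale \(T\) for \(\varphi\), every \(v\in\X^s\) and every \(b\in\{0,1\}\), there's some \(w\sqsupseteq v\) of length \(t\) with \(d(w)=b\) and \((1-\epsilon)T(w)\leq T(v)\).
\end{lemma}

\begin{proof}
The situations \(w\) with \(\sum_{s\leq k<|w|}|\varphi(w_{1:k})|^2<8/\epsilon\) form a tree without infinite paths, which is finite by K\"onig's lemma.
We can therefore find, by searching, a time \(t>s\) such that this sum is at least \(8/\epsilon\) for all \(w\in\X^t\).

For \(w\in\X^t\), let \(\nu_0(w)\) and \(\nu_1(w)\) be the conditional probabilities of \(w\) given \(w_{1:s}\) under the precise forecasting systems \(\lphi\) and \(\uphi\), respectively.
Let \(d(w)\coloneqq1\) if \(\nu_1(w)>\nu_0(w)\), and \(d(w)\coloneqq0\) otherwise.
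For any situation \(u\), with \(\varphi(u)=[p,q]\), let
\[
h(u)\coloneqq\sqrt{pq}+\sqrt{(1-p)(1-q)}
\leq1-\tfrac12(\sqrt{q}-\sqrt{p})^2
\leq\exp\big(-|\varphi(u)|^2/8\big).
\]
Fix \(v\in\X^s\), and let all sums run over the extensions \(w\) of \(v\) of length~\(t\).
Summing out one outcome at a time, starting with the last, we find that
\[
\sum_w\frac{\sqrt{\nu_0(w)\nu_1(w)}}{\prod_{k=s}^{t-1}h(w_{1:k})}=1.
\]
Each denominator is at most \(\exp(-1/\epsilon)\leq\epsilon\).
Consequently,
\[
\sum_{w\colon d(w)\neq b}\nu_b(w)
\leq\sum_w\min\{\nu_0(w),\nu_1(w)\}
\leq\sum_w\sqrt{\nu_0(w)\nu_1(w)}
\leq\epsilon.
\]
As \(T\) is a supermartingale for both \(\lphi\) and \(\uphi\), we also have that \(\sum_w\nu_b(w)T(w)\leq T(v)\).
So the smallest value of \(T\) among the extensions with \(d(w)=b\) is at most \(T(v)/(1-\epsilon)\).
\end{proof}

Our last lemma builds a kind of disperser by the probabilistic method, with the past outcomes as its seed.
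Finding such an object by exhaustive search and using it to bound complexity is a standard technique; see for instance Ref.~\cite{Muchnik}.

\begin{lemma}\label{lem:cover}
Let \(\Sigma\) be a finite non-empty set, let \(\kappa>0\) be rational with \(2^\kappa(1-\delta)<1\), and let \(b_n\coloneqq\lceil2^{\kappa n}\rceil\).
There are a rational \(\rho>0\), some \(n_0\in\N\), and a recursive map that assigns to all \(n\geq n_0\), \(\sigma\in\Sigma^n\) and \(y\in\X^n\) a set \(Y(\sigma,y)\subseteq\{n+1,\dots,2n\}\) of size \(\lfloor\rho n\rfloor\), such that the clopen sets
\[
G_\sigma\coloneqq\{\omega\in\X^\N\colon\omega_j=1\text{ for all }j\in Y(\sigma,\omega_{1:n})\}
\]
satisfy \(\mu(\bigcup_{\sigma\in\Lambda}G_\sigma)\geq1-1/n\) for every \(\Lambda\subseteq\Sigma^n\) of size~\(b_n\).
\end{lemma}

\begin{proof}
Choose a rational \(\rho\in(0,\delta/4]\) so small that \((\delta/4)^\rho\geq2^{-\kappa/2}\).
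Fix \(n\), let \(k\coloneqq\lfloor\rho n\rfloor\), and draw all sets \(Y(\sigma,y)\) independently and uniformly from the \(k\)-element subsets of \(\{n+1,\dots,2n\}\).
Fix \(\Lambda\subseteq\Sigma^n\) of size \(b_n\), and let \(Z_y\coloneqq1-\mu(\bigcup_{\sigma\in\Lambda}G_\sigma\,|\,y)\) for \(y\in\X^n\).
These are independent random variables with values in \([0,1]\).

Consider a path with at least \(\delta n/2\) ones at the times \(n+1,\dots,2n\).
A random \(k\)-element set consists only of times of such ones with probability at least
\[
\Big(\frac{\delta n/2-k}{n}\Big)^k\geq(\delta/4)^{\rho n}\geq2^{-\kappa n/2}.
\]
So the path misses all \(G_\sigma\), \(\sigma\in\Lambda\), with probability at most \(\exp(-2^{\kappa n/2})\).
Every outcome equals \(1\) with conditional \(\mu\)-probability at least \(\delta\).
By the Azuma--Hoeffding inequality, the paths with fewer than \(\delta n/2\) ones at these times therefore have \(\mu(\cdot\,|\,y)\)-probability at most \(\exp(-\delta^2n/8)\).
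For large \(n\), it follows that every \(Z_y\) has expectation at most \(1/(2n)\).

Since \(\sum_y\mu(\cyl{y})^2\leq(1-\delta)^n\), Hoeffding's inequality \cite[Theorem~2]{Hoeffding} shows that \(\sum_y\mu(\cyl{y})Z_y\) exceeds \(1/n\) with probability at most \(\exp(-(1-\delta)^{-n}/(2n^2))\).
There are at most \(\exp(nb_n\ln|\Sigma|)\) sets \(\Lambda\).
Because \(2^\kappa<(1-\delta)^{-1}\), the product of these two bounds is less than \(1\) for large~\(n\).
So for all \(n\) from some \(n_0\) onwards, some choice of the sets \(Y(\sigma,y)\) works for all \(\Lambda\) at once.
Whether a choice works is decided by a finite computation with rationals, and we take the first one that does.
\end{proof}

\end{document}
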